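# The Sharp Sample Size for Selecting the Truncation Order in Signature-based Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logistic regression on path signatures requires the choice of a truncation order. Let $p^*$ be the smallest sufficient order, $\Delta$ the increase in risk at order $p^*-1$, $d$ the dimension of the time-augmented path, and $q$ the number of scalar covariates. Zeng and Jiang recover $p^*$ from a sample of size at least of order $d^{2p^*}e^{2q}/\Delta^4$. We determine the optimal sample size, including its leading constant. For fixed $q$, a fixed error probability and large $p^*$, it is
$$(1+o(1))\,\frac{\sqrt{(d-1)\,d^{\,p^*-1}\log p^*}}{\Delta}.$$
The bounds are non-asymptotic, are also sharp in the error probability, and require no eigenvalue or leverage condition on the covariates. Scalar covariates add at most $O(q^{2/3}/\Delta)$ observations. No rule with a non-random penalty attains this threshold. We also improve the excess risk bound from $O(n^{-1/2})$ to $O((d^{p^*}+q)/n)$, and find the minimax rate when no finite order is sufficient.

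## 1 Introduction

Many recording devices produce observations that are whole trajectories, with a few scalar measurements attached. In gait analysis, for instance, a diagnosis $y\in\{0,1\}$ is predicted from a multichannel signal $X:[0,T]\to\mathbb R^{d-1}$ and clinical variables $z\in\mathbb R^q$. Zeng and Jiang (2025) treat such data with the semi-parametric model
$$\mathbb P(y=1\mid X,z)=\sigma\big(F(X)+z^\top\gamma\big),\qquad \sigma(u)=(1+e^{-u})^{-1}.\tag{1}$$
They replace $F$ by a linear form in the signature truncated at order $p$. They choose $p$ by penalized empirical risk minimization, as Fermanian (2022) had done for least squares.

Their main result (their Theorem 3.5) has a tuning parameter $\rho\in(0,1/2)$. It bounds the probability of a wrong order by $c_1\exp(-c_2n^{1-2\rho})$, once $n$ exceeds a threshold at least of order
$$\Big(\sqrt{d^{p^*}e^q}\big/\Delta\Big)^{1/\tilde\rho},\qquad \tilde\rho=\min(\rho,\tfrac12-\rho)\le\tfrac14 .\tag{2}$$
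From this they deduce an excess risk of order $n^{-1/2}$.

Other work on signatures leaves the true cost of order selection open. Guo et al. (2025) and Horvath et al. (2026) prove support recovery for the signature Lasso under irrepresentability conditions, and the latter also give approximation and estimation rates for diffusions. Bayer and Kellermann (2026) obtain $n^{-1/2}$ risk bounds for signature kernel ridge regression. Xodarev (2026) obtains minimax prediction rates $n^{-1+o(1)}$ for fractional Brownian inputs. General model selection theory for logistic regression uses penalties proportional to the dimension (Kwemou, Taupin and Tocquet, 2015), which points to a sample size of order $d^{p^*}/\Delta$.

Gaussian testing theory suggests a smaller answer. A $D$-dimensional signal is detectable when its squared norm is of order $\sqrt D$, and adapting to $D$ costs a factor $\sqrt{\log\log D}$ (Spokoiny, 1996; Baraud, 2002; Ingster and Suslina, 2003). The form of our threshold and the Gaussian prior in our lower bound come from that theory. Its conclusions do not transfer directly. The null model here has about $d^{p^*-1}$ nuisance parameters, the noise variances depend on them, and the design is arbitrary. In high dimensions or under general designs, logistic likelihood ratios can be far from chi-square (Sur, Chen and Candès, 2019; Chardon, Pathak and Zhivotovskiy, 2026).

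We remove this obstacle using the factorial decay of the signature, which bounds the ridge leverages of *every* sample of paths of bounded length. This gives a Wilks expansion in the spirit of Spokoiny (2017), with a remainder smaller than the square root of the dimension for all designs. Our contributions are the following.

1. We construct a selector with error probability at most $\delta$ whenever $n\Delta$ exceeds, to first order,
$$g(p^*,\delta)=\sqrt{(d-1)d^{\,p^*-1}}\,\Big\{\sqrt{\log(p^*/\delta)}+\sqrt{\log(1/\delta)}\Big\}.\tag{3}$$
2. We prove that no selector achieves this with $(1-\varepsilon)g(p^*,\delta)$.
3. We show that every non-random penalty needs $n\Delta$ of order $d^{p^*}$.
4. We give upper and lower bounds on the excess risk, without assuming that $p^*$ is finite.

Section 2 recalls what we need about signatures. Section 3 gives the method and the results, and Section 4 discusses their scope. Complete proofs are in the appendices.

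## 2 Background on Path Signatures

Paths are continuous, have bounded variation and start at $0$. We write $\widetilde X=(X,t)$, so the letter $d$ stands for time.

**Definition.** For a word $w=i_1\cdots i_k$ in $\{1,\dots,d\}$, of length $|w|=k$, put
$$S^w=\int_{0<t_1<\dots<t_k<T}\mathrm d\widetilde X^{i_1}_{t_1}\cdots \mathrm d\widetilde X^{i_k}_{t_k},\qquad S^\emptyset=1.$$

**Key properties.** We use three standard facts (Friz and Victoir, 2010).

- *Factorial decay.* $\big(\sum_{|w|=k}(S^w)^2\big)^{1/2}\le\|\widetilde X\|_{\rm TV}^k/k!$.
- *Chen's identity.* A piecewise linear path with increments $v_1,\dots,v_k$ has signature $\exp(v_1)\otimes\cdots\otimes\exp(v_k)$.
- *Shuffle identity.* $S^uS^v$ is a sum of $\binom{|u|+|v|}{|u|}$ coordinates of length $|u|+|v|$, counted with multiplicity.

**Reduced words.** Call a word *reduced* if it does not end in the time letter. Reduced words span all truncated signature functionals (Dupire and Tissot-Daguette, 2022; Bourdon, Jourdain and Andrès, 2026). There are $d^p$ reduced words of length at most $p$, and
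$$D_p=(d-1)d^{p-1}$$
of length exactly $p\ge1$. We use the features
$$\phi_p(X,z)=\Big(z,\ \big(2^{|w|}S^w\big)_{w\text{ reduced},\,|w|\le p}\Big)\in\mathbb R^{q+d^p}.$$
The factor $2^{|w|}$ keeps coefficients bounded when a functional is rewritten in reduced words (Lemma A.1).

## 3 The Methodology

### 3.1 The Model

We observe $n$ independent copies of $(X,z,y)$. Let $f^*$ be the log-odds in (1), and put
$$\mathcal R(f)=\mathbb E\big[\log(1+e^{f})-yf\big],\qquad \mathcal R^*=\mathcal R(f^*).$$
A function *of order $p$* is $f_\theta=\sum_{|w|\le p}\beta_wS^w+z^\top\gamma$, where $\theta=(\beta,\gamma)$. Let $B_{p,r}$ be the set of such $\theta$ with $\|\theta\|_1\le r$, and let $L(p)=\min_{B_{p,r}}\mathcal R(f_\theta)$.

Fix positive constants $r,C_X,C_z$. A law is *admissible* if the following hold.

- **(B.1)** $\|X\|_{\rm TV}\le C_X$ and $\|z\|\le C_z$ almost surely.
- **(B.2)** For each $p$, some minimizer of the risk over all functions of order $p$ has its coefficients in $B_{p,r}$.
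- **(B.3)** $L(p)\to\mathcal R^*$ as $p\to\infty$.

This is the setting of Zeng and Jiang. Condition (B.1) is their (A.2), condition (B.2) is their (A.3) at each order, and (B.3) is then the conclusion of their approximation theorem. Define
$$p^*=\inf\{p\ge0:L(p)=\mathcal R^*\},\qquad \Delta=L(p^*-1)-\mathcal R^*\quad(1\le p^*<\infty).$$
We allow $p^*=\infty$.

Constants $C,C',C_0,C_1,\dots$ depend only on $(d,T,r,C_X,C_z)$. They do not depend on $n$, $q$, the order or the law. Put $V=C_X+T$ and $M=r\max(C_z,e^V)$, so that $|f_\theta|\le M$ on every $B_{p,r}$.

### 3.2 Estimation of the Truncation Order

Let $\psi$ be the $C^2$ function that equals $\log(1+e^u)$ on $[-M,M]$ and is quadratic on each side of this interval. Let $A_k$ be the matrix with rows $\phi_k(X_i,z_i)^\top$. For $\lambda>0$, let $\hat b_k$ minimize
$$\Phi_k(b)=\sum_{i=1}^n\big\{\psi((A_kb)_i)-y_i(A_kb)_i\big\}+\frac\lambda2\|b\|^2 .$$
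For a positive vector $\omega\in\mathbb R^n$, with $\Omega=\operatorname{diag}(\omega)$, put
$$H_k(\omega)=A_k(A_k^\top\Omega A_k+\lambda I)^{-1}A_k^\top,\qquad \operatorname{df}_k(\omega)=\operatorname{tr}\{\Omega H_k(\omega)\}.$$
We correct the fitted loss by its estimated degrees of freedom:
$$\Gamma_k(\lambda)=\Phi_k(\hat b_k)+\tfrac12\operatorname{df}_k\big(\psi''(A_k\hat b_k)\big).$$

Choose weights $x_p\ge1$ and a sufficiently large constant $C_0$. Set
$$\lambda_p=C_0\big(x_p+D_p^{1/3}x_p^{2/3}+q^{2/3}\big),\qquad \tau_p=\sqrt{D_px_p}+C_0\lambda_p,\qquad G_p=\Gamma_{p-1}(\lambda_p)-\Gamma_p(\lambda_p).$$
Let $P_n$ be the least $p\ge0$ with $r\sup_{k>p}V^k/k!\le n^{-1/2}$. By Stirling's formula, $P_n\sim\log n/(2\log\log n)$. The selected order is
$$\hat p=\max\big(\{0\}\cup\{1\le p\le P_n:\ G_p>\tau_p\}\big).\tag{4}$$
Computing it takes $2P_n$ strongly convex fits. As in Zeng and Jiang, the final estimator is $\hat f_{\hat p}$, where $\hat f_p$ minimizes the empirical logistic risk over $B_{p,r}$. We write $\widehat L_n(p)$ for that minimum.

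### 3.3 Consistency and the Sharp Threshold

**Theorem 3.1 (Order Selection).** *For every admissible law and every $n$, the following hold.*

1. *If $p>p^*$, then $\mathbb P(\hat p=p)\le2e^{-x_p}$.*
2. *If $1\le p^*<\infty$, $1\le x\le x_{p^*}$ and*
$$n\Delta\ge\sqrt{D_{p^*}}\,\big(\sqrt{x_{p^*}}+\sqrt x\big)+C\lambda_{p^*},\tag{5}$$
*then $\mathbb P(\hat p<p^*)\le2e^{-x}$.*

**Remark 3.2.** With $x_p=x+3p\log d$, we get $\mathbb P(\hat p\ne p^*)\le3e^{-x}$ whenever
$$n\Delta\ge C\big\{\sqrt{d^{p^*}(x+p^*)}+x+q^{2/3}\big\}.$$
The choice $x=n^{1-2\rho}$ gives the error decay of Zeng and Jiang. The sample size it requires is at most a constant, depending also on $\rho$, times the square root of (2).

**Proof sketch of Theorem 3.1.** Given the covariates, $G_p$ is a signal term plus a centered quadratic form in the label noise plus a remainder. The quadratic form has rank at most $D_p$. The remainder is governed by $\sum_ih_i^{3/2}$, where the $h_i$ are ridge leverages. Factorial decay shows that the $j$-th largest leverage is at most $q/j+Cj^{-3/4}$, so this sum does not grow with $n$ or $p$. The full proof is in Appendix A.

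The next theorem shows that the trade-off between the two errors in Theorem 3.1 is optimal. A *selector* is any measurable function of the sample with values in $\{0,1,\dots\}$.

**Theorem 3.3 (Lower Bound).** *There is a constant $C_1$ with the following property. For each $P\ge1$ there is an admissible law $\mathbb P_0$ with $p^*=0$ such that, whenever $n\ge(C_1P)^{2P}$, $1\le p\le P$, $u\ge C_1$, and a selector $\tilde p$ satisfies $\mathbb P_0(\tilde p=p)\le e^{-u}$, the following hold.*

1. *If $1\le x\le u\le D_p/16$, then $\mathbb P(\tilde p\ne p)>e^{-x}$ for some admissible law with $p^*=p$ and*
$$n\Delta\ge\sqrt{D_p}\,\big(\sqrt u+\sqrt x-C_1\big)-4u .$$
2. *If $n\ge u(C_1P)^{2P}$, then $\mathbb P(\tilde p\ne p)>1/2$ for some admissible law with $p^*=p$ and $n\Delta\ge u/8$.*

**Remark 3.4.** The condition $n\ge(C_1P)^{2P}$ allows $P=(1-o(1))P_n$. Every admissible law with $P_n<p^*<\infty$ has $n\Delta\le1/8$ by Lemma A.1. The lower bound therefore covers, to first order, all orders at which the threshold can be reached.

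Together these theorems give our main result. Recall $g$ from (3).

**Theorem 3.5 (Sharp Threshold).** *Let $0<\varepsilon<1$ and $0<\delta\le1/e$.*

1. *Take $x_p=\log\{16p\log^2(p+1)/\delta\}$. Then $\mathbb P(\hat p\ne p^*)\le\delta$ for every admissible law with $p^*=0$, and for every admissible law with $1\le p^*<\infty$ and*
$$n\Delta\ge(1+\varepsilon)\,g(p^*,\delta)+C_\varepsilon\{\log(1/\delta)+q^{2/3}\}.$$
2. *Let $P\ge C_\varepsilon$, $n\ge(C_1P)^{2P}$ and $\log(1/\delta)\le d^{P/3}$. Every selector errs with probability greater than $\delta$ under some admissible law for which either $p^*=0$, or $P/2<p^*\le P$ and*
$$n\Delta\ge(1-\varepsilon)\,g(p^*,\delta).$$

The selector in part 1 does not depend on $\varepsilon$, $p^*$ or $\Delta$. The leading term does not involve $r,T,C_X,C_z$ or $q$. Theorem 3.3(2) shows that the additive term $\log(1/\delta)$ is also necessary.

Changing the penalty in the existing rule cannot give this result.

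**Proposition 3.6 (Non-random Penalties).** *Let $\check p$ minimize $\widehat L_n(k)+\operatorname{pen}_n(k)$ over $k\ge0$, for any non-random penalty. For each sufficiently large $p$, there are admissible laws $\mathbb P_0$ with $p^*=0$, and $\mathbb P_{1,n}$ with $p^*=p$ and $n\Delta\to d^p/4$, such that*
$$\liminf_{n\to\infty}\ \max\{\mathbb P_0(\check p\ne0),\ \mathbb P_{1,n}(\check p\ne p)\}\ge0.9 .$$

Theorem 3.3 is proved in Appendix B. Theorem 3.5 and Proposition 3.6 are proved in Appendix C.

### 3.4 Risk Convergence

Put $k_n=\min(p^*,P_n)$.

**Theorem 3.7 (Risk Convergence).** *Take $x_p=x+3p\log d$ with $x\ge1$. For every admissible law and every $n$,*
$$\mathbb E\,\mathcal R(\hat f_{\hat p})-\mathcal R^*\le C\Big(\frac{d^{k_n}+q}{n}+\frac{k_n^4\,x}{n}\Big).\tag{6}$$
*Under (5), the term $k_n^4x/n$ may be replaced by $e^{-x}$. Conversely, if $n\ge(C_1P)^{2P}$, every estimator has expected excess risk at least $d^P/(40n)$ under some admissible law with $p^*\le P$.*

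**Remark 3.8.** Take $x=1$ and fix $q$. Over laws with $p^*\le P$, the minimax excess risk is of order $d^P/n$ in the stated range, so the rate $n^{-1/2}$ is not optimal. Both $P_n$ and the largest $P$ with $(C_1P)^{2P}\le n$ are asymptotic to $\log n/(2\log\log n)$. Hence the minimax excess risk over all admissible laws is
$$n^{-1+\frac{\log d+o(1)}{2\log\log n}},$$
and $\hat f_{\hat p}$ attains it. Near-parametric rates caused by factorial decay already appear in Xodarev (2026). The statement here is uniform over all covariate laws satisfying (B.1).

Theorem 3.7 is proved in Appendix D.

## 4 Discussion

**Selection and estimation.** Estimating the level-$p$ coefficients costs a risk of order $d^p/n$. Deciding that this level is needed is possible at roughly $d^{p/2}/n$. The gain requires subtracting the mean of the likelihood ratio, which depends on the unknown design. This is why (4) uses estimated degrees of freedom.

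**Limitations and future work.** The selector uses known values of $r$, $C_X$ and $C_z$. We have not optimized $C_0$, and the leading term in (5) dominates only at large orders. We do not claim that $q^{2/3}$ is optimal. Conditions (B.2) and (B.3) exclude misspecified models and gaps created only by the $\ell_1$ constraint. We do not determine the threshold in those cases.

## Appendix A. Proof of Theorem 3.1

Write $\mathcal E_k=L(k)-\mathcal R^*$. The Kullback–Leibler divergence between Bernoulli laws with log-odds $f$ and $f'$ is
$$\operatorname{kl}(f,f')=\log(1+e^{f'})-\log(1+e^f)-\sigma(f)(f'-f).$$
It satisfies
$$2\{\sigma(f)-\sigma(f')\}^2\le\operatorname{kl}(f,f')\le(f-f')^2/8,\qquad \mathcal R(f)-\mathcal R^*=\mathbb E\operatorname{kl}(f^*,f).\tag{7}$$
Put $\kappa=\sigma'(M)$ and $K=C_z+e^{2V}$. Then $\|\phi_k\|\le K$, $\kappa\le\psi''\le1/4$, and $|\psi''(u)-\psi''(v)|\le\min(|u-v|,1)$.

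We use three standard inequalities. See Boucheron, Lugosi and Massart (2013) for the first two and Pinelis (1994) for the third.

- **(I1)** Let $\eta$ be standard Gaussian, or have independent coordinates in $[-1,1]$. If $\mathcal C$ is closed and convex with $\mathbb P(\eta\in\mathcal C)\ge1/2$, then $\mathbb P\{\operatorname{dist}(\eta,\mathcal C)>t\}\le2e^{-t^2/16}$.
- **(I2)** For independent $Y_i\ge0$, we have $\sum(\mathbb EY_i-Y_i)\le(2x\sum\mathbb EY_i^2)^{1/2}$ with probability at least $1-e^{-x}$.
- **(I3)** For independent centered Euclidean vectors with $\|Y_i\|\le B$, we have $\|\sum Y_i\|\le(2x\sum\mathbb E\|Y_i\|^2)^{1/2}+Bx$ with probability at least $1-2e^{-x}$.

**Lemma A.1.** *(a) Every $f_\theta$ of order $p$ equals $\langle b,\phi_p\rangle$ for some $b$ with $\|b\|\le e^T\|\theta\|_1$.*

*(b) Under an admissible law, $|f^*|\le M$ almost surely. For $k\ge k_n$ there is $b$ with $\|b\|\le e^Tr$ and $|\langle b,\phi_k\rangle-f^*|\le n^{-1/2}$ almost surely. In particular $n\mathcal E_k\le1/8$.*

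*Proof.* (a) It suffices to treat one word. A word of $m$ time letters gives the constant $T^m/m!\le e^T$. Any other word $w$ consists of a word $u$, a letter $a\ne d$, and $m\ge0$ time letters. Then
$$S^w=\int_0^TS^u_{[0,t]}\frac{(T-t)^m}{m!}\,\mathrm dX^a_t=\sum_{j=0}^m\frac{(-1)^jT^{m-j}}{(m-j)!}\int_0^TS^u_{[0,t]}\frac{t^j}{j!}\,\mathrm dX^a_t .$$
By the shuffle identity, the last integral is a sum of at most $2^{|u|+j}$ reduced coordinates of length $|u|+j+1\le|w|$. Each is $2^{-|u|-j-1}$ times a coordinate of $\phi_p$. The coefficients of $S^w$ therefore have $\ell_1$ norm at most $e^T$.

(b) Extend the minimizers in (B.2) by zeros. A subsequence converges coordinatewise to some $\theta^*$ with $\|\theta^*\|_1\le r$. By factorial decay, the corresponding functions converge uniformly to the series $f_{\theta^*}$. By (B.3) and (7), $f_{\theta^*}=f^*$ almost surely. Truncating this series at an order $k\ge P_n$ changes it by at most $n^{-1/2}$. If $k\ge p^*$, the minimizer over $B_{k,r}$ equals $f^*$ almost surely. In both cases apply (a) and (7). ∎

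In Lemmas A.2–A.5 we condition on the covariates. We fix an order $k$ and a number $\lambda\ge\max(1,q^{2/3})$, and drop the index $k$ where possible. Let $h_i$ be the diagonal entries of $A(A^\top A+\lambda I)^{-1}A^\top$. For $\omega\in[\kappa,1/4]^n$ we have $A^\top\Omega A+\lambda I\succeq\kappa(A^\top A+\lambda I)$, so
$$0\preceq H(\omega)\preceq I/\kappa,\qquad H(\omega)_{ii}\le h_i/\kappa,\qquad (H(\omega)^2)_{ii}\le h_i/\kappa^2.\tag{8}$$

**Lemma A.2 (Leverages).** *We have $\sum_ih_i^{3/2}\le C\lambda$ and $\sum_ih_i^2\le C\sqrt\lambda$.*

*Proof.* Order the rows so that $h_1\ge h_2\ge\cdots$. Let $B$ consist of the first $j$ rows, and let $s_1\ge s_2\ge\cdots$ be its singular values. Since $A^\top A\succeq B^\top B$,
$$jh_j\le\sum_{i\le j}h_i\le\sum_i\frac{s_i^2}{s_i^2+\lambda}.$$
Set to zero the columns of $B$ indexed by words longer than $l$. The resulting matrix has rank at most $q+d^l$. Its squared Frobenius distance from $B$ is at most
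$$j\sum_{i>l}(2V)^{2i}/(i!)^2\le Cjd^{-3l}.$$
By the Eckart–Young theorem, this also bounds $\sum_{i>q+d^l}s_i^2$. Thus $jh_j\le q+d^l+Cjd^{-3l}$.

Choose $l$ with $d^l\le j^{1/4}<d^{l+1}$. Since also $h_j\le K^2/\lambda$,
$$h_j\le\min(K^2/\lambda,\ q/j)+Cj^{-3/4}.$$
Comparison with an integral gives $\sum_j\min(K^2/\lambda,q/j)^{3/2}\le3Kq/\sqrt\lambda\le3K\lambda$. As $\sum j^{-9/8}<\infty$, the first claim follows. The second follows from $h_j^{1/2}\le K/\sqrt\lambda$. ∎

For a vector or scalar $v$, put $J(v)=\sum_i\min(v_i^2,|v_i|^3)$. Then $J(v+v')\le8J(v)+8J(v')$, and $J(av)\le a^2J(v)$ for $|a|\le1$.

**Lemma A.3.** *Let $\eta$ be centered and as in (I1). Suppose $\|B\|_{\rm op}\le C'$ and $(BB^\top)_{ii}\le C'h_i$ for all $i$. Then $\mathbb P\{J(B\eta)>C(\lambda+x)\}\le e^{-x}$ for all $x\ge0$.*

*Proof.* Each $(B\eta)_i$ is sub-Gaussian with variance proxy $C'h_i$. Hence $\mathbb E\|B\eta\|_3^3\le C\lambda$ by Lemma A.2, and the convex set $\mathcal C=\{v:\|Bv\|_3^3\le2C\lambda\}$ has probability at least $1/2$. Projecting $\eta$ on $\mathcal C$ gives
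$$J(B\eta)\le16C\lambda+8\|B\|_{\rm op}^2\operatorname{dist}(\eta,\mathcal C)^2.$$
Apply (I1), and use $\lambda\ge1$ to absorb the factor $2$. ∎

Write $f_i^*=f^*(X_i,z_i)$, $\xi_i=y_i-\sigma(f_i^*)$, $\omega_i^*=\sigma'(f_i^*)$ and $\zeta_i=\xi_i/\sqrt{\omega_i^*}$. The $\zeta_i$ are independent and centered, have variance one, and are bounded by $\kappa^{-1/2}$.

The next lemma refines the Gaussian linearization used by Hsu, Kakade and Zhang (2012), so as to keep the Gaussian leading constant in both tails.

**Lemma A.4 (Quadratic Forms).** *Let $0\preceq N\preceq I$ have rank at most $D$, with $N_{ii}\le h_i/\kappa$. Put $Q=\frac12(\zeta^\top N\zeta-\operatorname{tr}N)$. For either sign and all $x\ge0$,*
$$\mathbb P\{\pm Q>\sqrt{Dx}+C(\lambda+x)\}\le e^{-x}.$$

*Proof.* For real $u$,
$$\mathbb Ee^{u\zeta_i}\le e^{u^2/2+CJ(u)},\qquad |\mathbb Ee^{\mathrm iu\zeta_i}|\le e^{-u^2/2+CJ(u)}.$$
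These follow from Taylor's formula when $|u|\le1$, and from boundedness otherwise.

Let $|s|\le1/2$, and let $v\sim\mathcal N(0,N)$ be independent of $\zeta$. Then $e^{s\zeta^\top N\zeta/2}=\mathbb E_ve^{\sqrt s\langle v,\zeta\rangle}$, where $\sqrt s$ is imaginary for $s<0$. Integrating over $\zeta$ first gives
$$\mathbb Ee^{s\zeta^\top N\zeta/2}\le\mathbb Ee^{s\|v\|^2/2+C|s|J(v)}=\det(I-sN)^{-1/2}\,\mathbb Ee^{C|s|J(v')}.$$
Here $v'$ is centered Gaussian with covariance $N(I-sN)^{-1}\preceq2N$. By Lemma A.3, the last expectation is at most $e^{C|s|\lambda}$ for $|s|\le s_0$, where $s_0\in(0,1/2]$ is a constant. Moreover,
$$-\tfrac12\log\det(I-sN)-\tfrac s2\operatorname{tr}N\le\frac{Ds^2}{4(1-|s|)}.$$
So $\log\mathbb Ee^{s(\pm Q-C\lambda)}\le Ds^2/\{4(1-s/s_0)\}$ for $0<s<s_0$. The Chernoff bound for sub-gamma variables gives $\mathbb P(\pm Q-C\lambda>\sqrt{Dx}+x/s_0)\le e^{-x}$. ∎

Define the noiseless penalized approximation error
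$$Z_k(\lambda)=\min_b\Big[\sum_i\big\{\psi(u_i)-\psi(f_i^*)-\psi'(f_i^*)(u_i-f_i^*)\big\}+\frac\lambda2\|b\|^2\Big],\qquad u=A_kb .$$
It is nonnegative, nonincreasing in $k$ and nondecreasing in $\lambda$. From the definition and Lemma A.1,
$$Z_k(t\lambda)\le tZ_k(\lambda)\quad(t\ge1),\qquad\qquad Z_k(\lambda)\le C\lambda\quad(k\ge k_n).\tag{9}$$
Put $\Phi^*=\sum_i\{\psi(f_i^*)-y_if_i^*\}$ and $Q_k=\frac12\{\xi^\top H_k(\omega^*)\xi-\operatorname{df}_k(\omega^*)\}$.

**Lemma A.5 (Wilks Expansion).** *For $x\ge1$, with probability at least $1-e^{-x}/4$,*
$$|\Gamma_k-\Phi^*-Z_k+Q_k|\le C\Big\{\lambda+x+\sqrt{(x+\sqrt\lambda)Z_k}\Big\}.$$

*Proof.* We use three events, each with failure probability at most $e^{-x}/12$.

*Step 1: the noiseless fit.* Let $b^0$ attain $Z=Z_k$. Put $u=Ab^0$ and $\nu=(u_i-f_i^*)_i$. Then
$$\|\nu\|^2\le2Z/\kappa,\qquad \Phi(b^0)=\Phi^*+Z-\langle\xi,\nu\rangle,\qquad \nabla\Phi(b^0)=-A^\top\xi .$$
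The first event, given by Hoeffding's inequality, is $|\langle\xi,\nu\rangle|\le C\sqrt{xZ}$.

*Step 2: one Newton step.* Put $\omega^0=\psi''(u)$ and $b^1=b^0+(A^\top\Omega^0A+\lambda I)^{-1}A^\top\xi$. Let $t=A(b^1-b^0)=H(\omega^0)\xi$. The second event, given by (8) and Lemma A.3, is $J(t)\le C(\lambda+x)$. Taylor's formula gives
$$\big|\Phi(b^1)-\Phi(b^0)+\tfrac12\xi^\top H(\omega^0)\xi\big|\le J(t).$$
Also $\nabla\Phi(b^1)=A^\top\varrho$, where $\varrho_i=\psi'(u_i+t_i)-\psi'(u_i)-\omega_i^0t_i$. Since $|\varrho_i|\le\min(t_i^2,|t_i|)$, we have $\|\varrho\|^2\le J(t)$. By strong convexity,
$$\Phi(b^1)\ge\Phi(\hat b)\ge\Phi(b^1)+\langle\varrho,A(\hat b-b^1)\rangle+\tfrac\kappa2\|A(\hat b-b^1)\|^2 .$$
Thus $\Phi(b^1)-\Phi(\hat b)$ and $\|A(\hat b-b^1)\|^2$ are both at most $CJ(t)$.

*Step 3: changing the weights.* We have $\partial H/\partial\omega_i=-He_ie_i^\top H$, whose nuclear norm is at most $h_i/\kappa^2$ by (8). Hence $E=H(\omega^0)-H(\omega^*)$ satisfies $\|E\|_{\rm op}\le1/\kappa$ and, by Lemma A.2,
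$$\operatorname{tr}|E|\le C\sum_ih_i|\nu_i|\le C\lambda^{1/4}\sqrt Z .$$
Apply (I1) to $\{v:v^\top|E|v\le2\operatorname{tr}|E|\}$. This gives the third event, $|\xi^\top E\xi|\le C(\lambda^{1/4}\sqrt Z+x)$.

*Step 4: degrees of freedom.* We have $\partial\operatorname{df}/\partial\omega_i=(H-H\Omega H)_{ii}\in[0,h_i/\kappa]$. Therefore
$$|\operatorname{df}(\psi''(A\hat b))-\operatorname{df}(\omega^*)|\le C\sum_ih_i\big\{|\nu_i|+\min(|t_i|,1)+|(A(\hat b-b^1))_i|\big\}.$$
The first sum was bounded in Step 3. By Young's inequality, the second is at most $\sum h_i^{3/2}+J(t)$. The third is at most $\sum h_i^2+CJ(t)$. Adding the bounds from the four steps proves the lemma. ∎

We now remove the conditioning.

**Lemma A.6 (Population Gap).** *If $1\le x\le\lambda$, then with probability at least $1-e^{-x}/2$,*
$$Z_k(\lambda)\ge\big(1-C\sqrt{x/\lambda}\big)\,n\mathcal E_k-C\lambda .$$

*Proof.* Put $\ell_i(b)=\operatorname{kl}(f_i^*,(Ab)_i)$ and $\Psi(b)=\sum_i\ell_i(b)+\lambda\|b\|^2/2$. We have $\psi(u)\ge\log(1+e^u)$ everywhere, with equal values and derivatives on $[-M,M]$. So $Z_k\ge\min\Psi$.

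Let $\bar b$ minimize $\mathbb E\Psi$, and put $\bar Z=\mathbb E\Psi(\bar b)$. By (B.2), $\bar Z\ge n\mathcal E_k$. Strong convexity gives
$$Z_k\ge\Psi(\bar b)-\|\nabla\Psi(\bar b)\|^2/(2\lambda).$$
Since $\|\bar b\|^2\le2\bar Z/\lambda$, (7) gives $0\le\ell_i(\bar b)\le C(1+\bar Z/\lambda)$. Hence $\sum\mathbb E\ell_i(\bar b)^2\le C(\lambda+\bar Z)^2/\lambda$. By (I2), with probability at least $1-e^{-x}/4$,
$$\Psi(\bar b)\ge\bar Z-C(\lambda+\bar Z)\sqrt{x/\lambda}.$$
Next, $\nabla\Psi(\bar b)=\sum_i\{\nabla\ell_i(\bar b)-\mathbb E\nabla\ell_i(\bar b)\}$. We have $\|\nabla\ell_i\|\le K$ and, by (7), $\|\nabla\ell_i\|^2\le K^2\ell_i/2$. By (I3), $\|\nabla\Psi(\bar b)\|^2\le C(x\bar Z+x^2)$ with probability at least $1-e^{-x}/4$.

Together these give $Z_k\ge(1-C\sqrt{x/\lambda})\bar Z-C\lambda$. If the bracket is nonnegative, use $\bar Z\ge n\mathcal E_k$. Otherwise the claim holds because $Z_k\ge0$. ∎

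**Proof of Theorem 3.1.** Fix $p$ and put $\lambda=\lambda_p$. Let $W_k=(\Omega^*)^{1/2}A_kA_k^\top(\Omega^*)^{1/2}$, and define
$$N=(\Omega^*)^{1/2}\{H_p(\omega^*)-H_{p-1}(\omega^*)\}(\Omega^*)^{1/2}=\lambda\{(W_{p-1}+\lambda I)^{-1}-(W_p+\lambda I)^{-1}\}.$$
The matrix $W_p-W_{p-1}$ is positive semidefinite and has rank at most $D_p$. Thus $0\preceq N\preceq I$ and $\operatorname{rank}N\le D_p$. Also $N_{ii}\le H_p(\omega^*)_{ii}$. So Lemma A.4, with $k=p$, applies to
$$Q_p-Q_{p-1}=\tfrac12(\zeta^\top N\zeta-\operatorname{tr}N).$$
Combine it with Lemma A.5 at orders $p-1$ and $p$. For either sign and any $x\ge1$, with probability at least $1-\frac32e^{-x}$,
$$\pm(G_p-Z_{p-1}+Z_p)\le\sqrt{D_px}+C\Big\{\lambda+x+\sqrt{(x+\sqrt\lambda)Z_{p-1}}\Big\}.\tag{10}$$
None of the constants so far depends on $C_0\ge1$.

*Part 1.* If $p>p^*$, then $Z_{p-1}\le C\lambda$ by (9). Taking $x=x_p$ in (10) gives $G_p\le\sqrt{D_px_p}+C\lambda$. This is at most $\tau_p$ when $C_0$ is large enough.

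*Part 2.* Let $p=p^*$. Condition (5) implies $n\Delta>1/8$, so $p\le P_n$ by Lemma A.1. Put $\alpha=\sqrt{x_p/\lambda}\le C_0^{-1/2}$. Since $1\le x\le x_p\le\lambda$,
$$\sqrt{(x+\sqrt\lambda)Z_{p-1}}\le\lambda+2\alpha Z_{p-1}.$$
By (9), (10) and Lemma A.6, with probability at least $1-2e^{-x}$,
$$G_p\ge(1-C'\alpha)\,n\Delta-\sqrt{D_px}-C'\lambda ,$$
where we take $C_0$ so large that $C'\alpha\le1/2$. Since $\lambda^{3/2}\ge D_p^{1/2}x_p$, we have $\alpha\sqrt{D_px_p}\le\lambda$. Substituting (5), with its constant $C$, gives
$$G_p\ge\sqrt{D_px_p}+(C/2-3C')\lambda .$$
This exceeds $\tau_p$ when $C$ is large enough, and then $\hat p\ge p^*$. ∎

## Appendix B. Proof of Theorem 3.3

We first construct a design on which every small function is a signature functional with small coefficients.

**Lemma B.1 (Interpolation).** *Let $P\ge1$ and $m=d^P$. There are $m$ paths of length less than $C_X$ such that every function $f$ on them has a unique representation $f=\sum\beta_wS^w$ over reduced words of length at most $P$. Moreover, $\|\beta\|_1\le(CP)^P\|f\|_\infty$.*

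*Proof.* Let $\mathcal X$ be the set of all paths of length less than $C_X$, and put $a_0=\min(1,C_X/2,T/2)$. We claim that every such linear combination $f$ satisfies
$$|\beta_v|\le(64P/a_0)^P\sup_{\mathcal X}|f|\qquad\text{for all }v.\tag{11}$$
For the empty word, evaluate $f$ on the constant path.

Let $v=v_1\cdots v_k$ and $a\in[0,1]^k$. Consider the staircase in $\mathbb R^d$ with increments $(a_0a_j/k)e_{v_j}$, followed by a time step that brings the time coordinate to $T$. This last step changes no reduced coordinate. Giving each spatial step a duration that tends to zero shows that the signature of the staircase is a limit of signatures of time-augmented paths in $\mathcal X$.

By Chen's identity, the value of $f$ on the staircase is a polynomial in $a$ of total degree at most $P$. It is bounded by $\sup_{\mathcal X}|f|$ on $[0,1]^k$, and its coefficient of $a_1\cdots a_k$ is $\beta_v(a_0/k)^k$.

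Expand this polynomial in the Chebyshev products $\prod_jT_{\alpha_j}(2a_j-1)$ with $\sum\alpha_j\le P$. There are at most $\binom{P+k}{k}\le4^P$ terms. By orthogonality, each coefficient has modulus at most $2^k\sup_{\mathcal X}|f|$. The derivative $\partial_1\cdots\partial_k$ of a product at $0$ has modulus $\prod_j2\alpha_j^2\le2^k4^P$. Multiplying these three bounds proves (11).

The $m$ reduced coordinates are therefore linearly independent on $\mathcal X$. Choose $m$ paths at which the modulus of their evaluation determinant is at least half its supremum. By Cramer's rule, the Lagrange interpolation functions are bounded by $2$ on $\mathcal X$. The interpolant of $f$ is thus bounded by $2m\|f\|_\infty$, and (11) gives $\|\beta\|_1\le2m^2(64P/a_0)^P\|f\|_\infty$. ∎

Let $X$ be uniform on these paths and let $z=0$. Let $\mathcal V_k$ be the space of functions of order $k$ on them, with the $L^2$ norm. By Lemmas A.1 and B.1, $\dim\mathcal V_k=d^k$ for $k\le P$.

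**Lemma B.2.** *If $\|f\|_\infty\le(C'P)^{-P}$ with $C'$ large enough, then the law with log-odds $f$ is admissible, has $p^*\le P$, and satisfies*
$$\mathcal E_k\ge\tfrac18\big(1-Cm\|f\|_\infty^2\big)\operatorname{dist}(f,\mathcal V_k)^2 .$$

*Proof.* The risk is coercive on $\mathcal V_k$, so it has a minimizer $f_k$. For $k\ge P$ we have $f_k=f$. Comparison with the zero function gives $\mathbb E\operatorname{kl}(f,f_k)\le\|f\|_\infty^2/8$. Each path has mass $1/m$, so (7) yields $\|f_k\|_\infty\le C\sqrt m\|f\|_\infty$.

By uniqueness in Lemma B.1, the reduced coefficients of $f_k$ vanish above order $k$. Their $\ell_1$ norm is at most $r$ when $C'$ is large. This proves admissibility. The inequality follows from Taylor's formula and $\sigma'(t)\ge\frac14(1-t^2/4)$. ∎

**Proof of Theorem 3.3.** Let $\mathbb P_0$ have log-odds $0$, and write $D=D_p$. Let $\chi=(\chi_1,\dots,\chi_D)$ be an orthonormal basis of the orthogonal complement of $\mathcal V_{p-1}$ in $\mathcal V_p$. Then $\|\chi\|^2\le m$ at each path. For $\mu\in\mathbb R^D$, let $\mathbb P_\mu$ have log-odds $2n^{-1/2}\langle\mu,\chi\rangle$.

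*Part 1.* By taking $C_1$ large, we may assume that $D\ge16C_1$ and $n/m^{10}$ exceed any given constant. For $0<\|\mu\|^2\le8D$, Lemma B.2 then shows that $\mathbb P_\mu$ is admissible, with
$$p^*=p,\qquad n\Delta\ge\|\mu\|^2/2-1.\tag{12}$$
For $0\le s\le1$, let $\pi_s=\mathcal N(0,sI_D)$, and define the sub-probability measure
$$\mathbb Q_s=\int_{\|\mu\|^2\le8D}\mathbb P_\mu^{\otimes n}\,\pi_s(\mathrm d\mu).$$
Put $U=n^{-1/2}\sum_i(2y_i-1)\chi(X_i)$ and $\widehat\Sigma=n^{-1}\sum_i\chi(X_i)\chi(X_i)^\top$.

*Step 1: a typical event.* Let $\|\mu\|^2\le8D$ and $\bar\mu=\mathbb E_\mu U$. From $|\tanh t-t|\le|t|^3/3$ we get $\|\bar\mu-\mu\|\le8m^{7/2}/n$. The covariance of $U$ is $I-\bar\mu\bar\mu^\top/n$, and its centered summands have norm at most $2\sqrt{m/n}$. Hence
$$\operatorname{Var}_\mu\|U-\bar\mu\|^2\le2D+16m^2/n,\qquad \operatorname{Var}_\mu\langle\bar\mu,U\rangle\le9D .$$
It follows that $\mathbb E_\mu(\|U\|^2-D-\|\mu\|^2)^2$ is at most an absolute constant times $D$.

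Under $\pi_s$, the variable $\|\mu\|^2$ has mean $sD$ and variance at most $2D$. Also $\mathbb E\|\widehat\Sigma-I\|_F^2\le m^2/n$. By Chebyshev's inequality, there is an absolute constant $C_2$ such that the event
$$E_s=\Big\{\big|\|U\|^2-(1+s)D\big|\le C_2\sqrt D,\quad\|\widehat\Sigma-I\|_F\le\tfrac1{8m}\Big\}$$
satisfies $\mathbb Q_s(E_s)\ge0.9$. On $E_s$ we have $\|U\|^2\le4D$.

*Step 2: likelihood ratios.* The log-likelihood ratio of $\mathbb P_\mu^{\otimes n}$ to $\mathbb Q_0=\mathbb P_0^{\otimes n}$ is
$$\langle\mu,U\rangle-\sum_i\log\cosh\big(n^{-1/2}\langle\mu,\chi(X_i)\rangle\big).$$
We have $|\log\cosh t-t^2/2|\le t^4/12$. So on $E_s$, for $\|\mu\|^2\le8D$, this differs from $\langle\mu,U\rangle-\|\mu\|^2/2$ by at most $1/2+6m^4/n\le1$.

For $0\le t\le1$, put
$$\Lambda_t=\int e^{\langle\mu,U\rangle-\|\mu\|^2/2}\pi_t(\mathrm d\mu)=(1+t)^{-D/2}\exp\Big\{\frac{t\|U\|^2}{2(1+t)}\Big\}.$$
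After normalization, the measure being integrated is $\mathcal N(\frac t{1+t}U,\frac t{1+t}I)$. On $E_s$ its second moment is at most $3D/2$, so it gives mass at least $13/16$ to $\{\|\mu\|^2\le8D\}$. Therefore
$$e^{-2}\Lambda_t\le\mathrm d\mathbb Q_t/\mathrm d\mathbb Q_0\le e\Lambda_t\qquad\text{on }E_s.$$

Put $v=(1+s)/(1+t)$ and $\beta=\sqrt D\,|s-t|/2$. We have
$$v-1-\log v\le\frac{(v-1)^2}{2\min(v,1)^2}\le\frac{(s-t)^2}2 .$$
So on $E_s$,
$$\log(\Lambda_s/\Lambda_t)\le\tfrac D2(v-1-\log v)+C_2\beta\le\beta^2+C_2\beta .$$
With $C_3=\max(C_2,3)$, we conclude that
$$\mathrm d\mathbb Q_s/\mathrm d\mathbb Q_t\le\tfrac1{20}\exp\{(\beta+C_3)^2\}\qquad\text{on }E_s.\tag{13}$$

*Step 3: an intermediate hypothesis.* Put
$$a=\sqrt u-C_3>0,\qquad a'=a+(\sqrt x-C_3)_+,\qquad s=2a/\sqrt D,\qquad s'=2a'/\sqrt D .$$
Then $0<s\le s'\le1$. Suppose that $\mathbb P_\mu(\tilde p\ne p)\le e^{-x}$ for all $\mu$ with
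$$s'(D-2\sqrt{Dx})\le\|\mu\|^2\le8D.\tag{14}$$
Laurent and Massart (2000) show that $\mathbb P(\chi_D^2<D-2\sqrt{Dx})\le e^{-x}$. Hence $\mathbb Q_{s'}(\tilde p\ne p)\le2e^{-x}$.

Apply (13) with $t=0$, and also with $t=s'$ if $s'\ne s$. This gives
$$0.9\le\mathbb Q_s(E_s)\le\frac{e^u}{20}\,\mathbb Q_0(\tilde p=p)+\max\Big(1,\frac{e^x}{20}\Big)\mathbb Q_{s'}(\tilde p\ne p)\le\frac1{20}+\frac2e<0.9,$$
a contradiction. So some $\mu$ satisfying (14) has error probability greater than $e^{-x}$. This $\mu$ is nonzero, and (12) gives
$$n\Delta\ge a'\sqrt D-2a'\sqrt x-1\ge\sqrt D\,(\sqrt u+\sqrt x-2C_3-1)-4u .$$

*Part 2.* Take $\|\mu\|^2=u/2$. By Lemma B.2, $\mathbb P_\mu$ is admissible with $p^*=p$ and $n\Delta\ge u/8$. By (7) and the data processing inequality,
$$u\,\mathbb P_\mu(\tilde p=p)-\log2\le\operatorname{KL}(\mathbb P_\mu^{\otimes n},\mathbb P_0^{\otimes n})\le\|\mu\|^2/2=u/4 .$$
For $u\ge3$ this gives $\mathbb P_\mu(\tilde p=p)<1/2$. ∎

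## Appendix C. Proofs of Theorem 3.5 and Proposition 3.6

**Proof of Theorem 3.5.** *Part 1.* We have $\sum_{p\ge1}\{p\log^2(p+1)\}^{-1}<4$. So Theorem 3.1(1) bounds the probability of overestimation by $\delta/2$. Take $x=\log(4/\delta)\le x_{p^*}$. Theorem 3.1(2) bounds the probability of underestimation by $\delta/2$, provided that (5) holds.

To check (5), note that uniformly in $\delta\le1/e$,
$$\sqrt{D_p}(\sqrt{x_p}+\sqrt x)=(1+o(1))\,g(p,\delta)\qquad(p\to\infty).$$
For every $\eta>0$, Young's inequality gives $D_p^{1/3}x_p^{2/3}\le\eta\sqrt{D_px_p}+C_\eta x_p$. Also $x_p-\log(1/\delta)=o(\sqrt{D_p})$. Thus the stated condition implies (5) for all $p^*$ above a constant depending on $\varepsilon$. For the finitely many smaller orders, the right side of (5) is at most $C_\varepsilon\{\log(1/\delta)+q^{2/3}\}$.

*Part 2.* Suppose $\mathbb P_0(\tilde p\ne0)\le\delta$. Then some $p\in(P/2,P]$ has $\mathbb P_0(\tilde p=p)\le2\delta/P$. Put $u=\log\{P/(2\delta)\}$ and $x=\log(1/\delta)$. As $P\to\infty$, we have $u\to\infty$ and $u/D_p\to0$, uniformly in the allowed $\delta$ and $p$. Also $u\ge\log(p/\delta)-\log2$. So Theorem 3.3(1) applies, and its lower bound on $n\Delta$ is at least $(1-o(1))\,g(p,\delta)$. ∎

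**Proof of Proposition 3.6.** Put $m=d^p$ and $T_n=n\{\widehat L_n(0)-\widehat L_n(p)\}$. Let $\mathbb P_0$ be the law of Appendix B with $P=p$.

Under $\mathbb P_{1,n}$, let $z=0$ and let $X$ be uniform on $p+1$ lines $t\mapsto a_jte_1$ with distinct small slopes. The functions of order $k$ are then the polynomials of degree at most $k$ in the slope. Let the log-odds be $(2m/n)^{1/2}$ times the orthonormal polynomial of degree $p$. For large $n$, the argument of Lemma B.2 on this fixed design gives admissibility and $p^*=p$. Together with (7), it also gives $n\Delta\to m/4$.

In both designs, the model of order $p$ is saturated and the model of order $0$ consists of the constants. The unconstrained maximum likelihood fits tend to zero in probability, so the $\ell_1$ constraints are inactive with probability tending to one. Wilks' theorem and its version under local alternatives (van der Vaart, 1998, Chapter 16) now apply. They give $2T_n\Rightarrow\chi^2_{m-1}$ under $\mathbb P_0$. Under $\mathbb P_{1,n}$, the limit is chi-square with $p$ degrees of freedom and noncentrality $m/2$.

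For large $p$, therefore, both $\mathbb P_0(T_n>m/3)$ and $\mathbb P_{1,n}(T_n<m/3)$ have limits above $0.9$. If $n\{\operatorname{pen}_n(p)-\operatorname{pen}_n(0)\}\le m/3$, the first event forces $\check p\ne0$. Otherwise the second forces $\check p\ne p$. ∎

## Appendix D. Proof of Theorem 3.7

Write $k=k_n$ and $Y_p=n\{\mathcal R(\hat f_p)-L(p)\}$. Then $n\{\mathcal R(\hat f_{\hat p})-\mathcal R^*\}=Y_{\hat p}+n\mathcal E_{\hat p}$.

**Step 1: Estimation error.** The class $\{f_\theta:\theta\in B_{p,r}\}$ is convex, is bounded by $M$, and lies in a space of dimension at most $d^p+q$. Its local Rademacher complexity at squared $L^2$ radius $v$ is therefore at most $\sqrt{(d^p+q)v/n}$. The loss is $1$-Lipschitz. The risk minimizer $f_p$ in the class satisfies $\|f-f_p\|_{L^2}^2\le(2/\kappa)\{\mathcal R(f)-L(p)\}$ for every $f$ in the class.

Under these conditions, Corollary 5.3 of Bartlett, Bousquet and Mendelson (2005) gives
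$$\mathbb P\{Y_p>C(d^p+q+t)\}\le e^{-t}\qquad(t>0).$$
A union bound gives $\mathbb E\max_{p\le k}Y_p\le C(d^k+q)$. If $k<P_n$, then $k=p^*$, and Cauchy–Schwarz with Theorem 3.1(1) gives
$$\sum_{k<p\le P_n}\mathbb E[Y_p\mathbf 1\{\hat p=p\}]\le C\sum_{p\ge1}(d^p+q)d^{-3p/2}\le C(1+q).$$
Hence $\mathbb EY_{\hat p}\le C(d^k+q)$.

**Step 2: Approximation error.** If $\hat p\ge k$, then $n\mathcal E_{\hat p}\le1/8$ by Lemma A.1.

Let $t\ge1$. For each $1\le p\le k$, apply (10) with the minus sign at level $tx_p$. Also apply Lemma A.6 at order $p-1$ with parameters $(tx_p,t\lambda_p)$. All these bounds hold outside an event of probability at most $2\sum_pe^{-tx_p}\le Ce^{-t}$.

Suppose that they hold and that $\hat p<k$. For $\hat p<p\le k$ we have $G_p\le\tau_p$, so (10) gives
$$Z_{p-1}(\lambda_p)\le Z_p(\lambda_p)+Ct\tau_p+C\sqrt{t\tau_pZ_{p-1}(\lambda_p)}.$$
Consequently $\sqrt{Z_{p-1}(\lambda_p)}\le\sqrt{Z_p(\lambda_p)}+C\sqrt{t\tau_p}$. Sum over $p$, using $Z_p(\lambda_p)\le Z_p(\lambda_{p+1})$ and $Z_k(\lambda_k)\le C\lambda_k$. This yields $Z_{\hat p}(\lambda_{\hat p+1})\le Ctk^2\tau_k$. By Lemma A.6, the choice of $C_0$, and (9),
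$$n\mathcal E_{\hat p}\le2Z_{\hat p}(t\lambda_{\hat p+1})+Ct\lambda_{\hat p+1}\le Ct^2k^2\tau_k .$$
Integrating the tail bound in $t$ gives
$$\mathbb E[n\mathcal E_{\hat p}]\le\tfrac18+Ck^2\big(\sqrt{d^kx_k}+x_k+q^{2/3}\big)\le C(d^k+q+k^4x).$$
This proves (6). Under (5) we may instead use $\mathcal E_{\hat p}\le(\log2)\mathbf 1\{\hat p<p^*\}$ and Theorem 3.1(2), which gives the term $e^{-x}$.

**Step 3: Lower bound.** Use the design of Appendix B, with $m=d^P$ and $\eta=\sqrt{m/n}\le1/2$. By Lemma B.2, all $2^m$ laws whose log-odds take the values $\pm\eta$ are admissible, with $p^*\le P$.

By (7), changing one sign gives a Kullback–Leibler divergence at most $(n/m)(2\eta)^2/8=1/2$ between the sample laws. Their total variation distance is then at most $1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), under one of these laws the estimated log-odds fail to have the correct sign at $m/4$ or more paths in expectation. Each such path contributes at least $\operatorname{kl}(\eta,0)/m\ge\eta^2/(10m)$ to the excess risk. The expected excess risk is therefore at least $\eta^2/40=d^P/(40n)$. ∎
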